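# An Explicit Proof of the Hamilton–Jacobi Conditions for Minimax Control Problems with at Least Two Parameter Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patzi Aquino and Silva gave necessary conditions of Hamilton–Jacobi type for minimax control problems whose parameter ranges over an infinite compact metric space. We prove their theorem, under their hypotheses, by writing down the required functions and measure. The proof applies to every compact metric parameter space with at least two points and needs no approximation. It does not use optimality: it rests on the fact that the Hamilton–Jacobi inequality imposes nothing where the subdifferential involved is empty. An example shows that such points cannot in general be avoided and that the conditions are not sufficient. Under the same hypotheses, we characterize strong local minimizers by a verification function defined on ensembles of states.

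**Keywords.** Minimax optimal control; Hamilton–Jacobi inequality; nonsmooth analysis; verification functions.

**2020 Mathematics Subject Classification.** 49K35, 49L20, 49J52.

## 1. Introduction

This paper concerns the problem

$$
(P)\quad\begin{cases}
\text{Minimize } \max\limits_{\alpha\in\mathscr A} g(x(T,\alpha),\alpha)\\
\text{over measurable } u:[S,T]\to\mathbb R^m \text{ with } u(t)\in\Omega(t) \text{ a.e.,}\\
\text{and arcs } x(\cdot,\alpha):[S,T]\to\mathbb R^n,\ \alpha\in\mathscr A,\text{ with}\\
\dot x(t,\alpha)=f(t,x(t,\alpha),u(t),\alpha)\ \text{ a.e.},\qquad x(S,\alpha)=x_0.
\end{cases}
$$

The parameter space $(\mathscr A,\rho)$ is a compact metric space, $S<T$, and the sets $\Omega(t)$ are nonempty. One control drives all the systems and is judged by its worst outcome.

Vinter [2] proved a maximum principle for such problems. It has been extended to state constraints [3], to mixed constraints [4] and to control-affine systems with unbounded controls [5]. On the dynamic programming side, Clarke and Vinter [6] related local optimality in problems without parameters to Lipschitz solutions of the Hamilton–Jacobi equation; see also [7, Chapter 12]. For averaged costs, Aronna, Palladino and Sierra [8] developed dynamic programming on a space of functions of the parameter.

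The closest work is that of Patzi Aquino and Silva [1]. Their main result [1, Theorem 3.3] treats infinite $\mathscr A$. To a strong local minimizer it attaches functions $\phi(\cdot,\cdot,\alpha)$ and a probability measure $\Lambda$ that satisfy boundary conditions and an averaged Hamilton–Jacobi inequality. Their argument first treats finite $\mathscr A$ by the classical verification theorem. It then passes to the limit using Ekeland's principle, the Tietze and Arzelà–Ascoli theorems, weak* convergence of measures and weak compactness in a Hilbert space. We know of no other proof.

Under the same hypotheses, and whenever $\mathscr A$ has at least two points, we replace this argument by the single formula (4.1). The measure is a point mass, and the functions are continuously differentiable and independent of the state.

The reason for this brevity should be stated plainly. The subdifferential used in [1] is empty at any parameter that does not maximize $\phi(t,z,\cdot)$. Our functions satisfy the inequality with equality up to a prescribed time $\tau<T$, and after that time they admit no subgradients to be tested. Thus the conclusion holds for every feasible process, optimal or not. No other proof can remove this degeneracy in general, because the theorem becomes false if subgradients are also required to exist at every point (Proposition 5.2).

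Section 2 fixes the notation, Section 3 states the theorem, and Section 4 proves it. Section 5, on which the proof does not depend, contains the counterexamples and a condition that is both necessary and sufficient. Section 6 offers closing remarks.

## 2. Notation and Preliminary Results

We write $\mathbf B$ for the closed Euclidean unit ball and $a^+=\max\{a,0\}$. A *feasible process* $(u,x)$ is a control together with a family of absolutely continuous arcs satisfying the constraints of $(P)$. A feasible process $(\bar u,\bar x)$ is a *strong local minimizer* if, for some $\varepsilon>0$, it has least cost among the feasible processes with $|x(t,\alpha)-\bar x(t,\alpha)|\le\varepsilon$ for all $t$ and $\alpha$. The minimized Hamiltonian is

$$h(t,z,\eta,\alpha)=\inf_{u\in\Omega(t)}\eta\cdot f(t,z,u,\alpha).$$

For a locally Lipschitz function $\psi$, the limiting subdifferential $\partial^L\psi(p)$ consists of the limits of proximal subgradients at points tending to $p$. If $\psi$ is continuously differentiable, then $\partial^L\psi(p)=\{\nabla\psi(p)\}$.

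The hypotheses are those of [1]. They refer to a feasible process $(\bar u,\bar x)$ and a number $\delta>0$.

**H1)** For each $x$, the map $f(\cdot,x,\cdot,\cdot)$ is measurable for the product of the Lebesgue σ-algebra in $t$ and the Borel σ-algebras in $u$ and $\alpha$.

**H2)** There are $k_f\in L^1$ and $C>0$ with the following property. For each $\alpha$, almost every $t$ and all $u\in\Omega(t)$, the map $f(t,\cdot,u,\alpha)$ is $k_f(t)$-Lipschitz and bounded by $C$ on $\bar x(t,\alpha)+\delta\mathbf B$.

**H3)** There is a function $\theta$, with $\theta(s)\to0$ as $s\to0$, such that for all $\alpha,\alpha'$ and all arcs $y$ with $y(t)\in\bar x(t,\alpha)+\delta\mathbf B$,
$$\int_S^T\sup_{u\in\Omega(t)}|f(t,y(t),u,\alpha)-f(t,y(t),u,\alpha')|\,dt\le\theta(\rho(\alpha,\alpha')).$$

**H4)** The graph of $\Omega$ is a Borel set.

**H5)** The function $g$ is continuous, and it is $k_g$-Lipschitz in $x$ for every $\alpha$.

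**H6)** The sets $f(t,x,\Omega(t),\alpha)$ are closed and convex.

The formulation of $(P)$ presupposes that the maximum in the cost is attained. For completeness we check this.

**Lemma 2.1.** *Under H1)–H5), the maximum $M:=\max_{\alpha\in\mathscr A}g(\bar x(T,\alpha),\alpha)$ is attained.*

*Proof.* Put $L=\exp\|k_f\|_{L^1}$. Take $\alpha,\alpha'$ so close that $\vartheta:=\theta(\rho(\alpha,\alpha'))<\delta/L$, and let $d(t)=|\bar x(t,\alpha)-\bar x(t,\alpha')|$. As long as $d\le\delta$, H2) and H3) give $d(t)\le\vartheta+\int_S^tk_f(s)d(s)\,ds$. Gronwall's inequality then gives $d(t)\le L\vartheta<\delta$, so this bound persists up to time $T$. Hence $\alpha\mapsto g(\bar x(T,\alpha),\alpha)$ is continuous on the compact space $\mathscr A$. ∎

## 3. The Main Result: Necessary Conditions for Problem (P)

Let $\phi(t,z,\alpha)$ be locally Lipschitz in $(t,z)$ and continuous in $\alpha$, and put
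$$\varphi(t,z)=\max_{\alpha\in\mathscr A}\phi(t,z,\alpha).$$
We call $\alpha$ *active* at $(t,z)$ if it attains this maximum. Following [1, (3.10)], define

$$
\partial_\sigma\phi(t,z,\alpha)=\begin{cases}\partial^L\phi(t,z,\alpha)&\text{if }\phi(t,z,\alpha)\ge\varphi(t,z)-\sigma,\\ \varnothing&\text{otherwise,}\end{cases}
$$

$$
\partial_{[\mathscr A]}\phi(t,z,\alpha)=\bigcap_{\sigma>0}\ \overline{\operatorname{co}}\bigcup_{\rho(\alpha',\alpha)<\sigma}\partial_\sigma\phi(t,z,\alpha'),
$$

where subgradients are taken in $(t,z)$. Given a probability measure $\Lambda$ on $\mathscr A$, we call a measurable family $\{(\xi_\alpha,\eta_\alpha)\}$ *admissible at $(t,z)$* if $(\xi_\alpha,\eta_\alpha)\in\partial_{[\mathscr A]}\phi(t,z,\alpha)$ for $\Lambda$-almost every $\alpha$.

**Theorem 3.1.** *Let $\mathscr A$ have at least two points. Let $(\bar u,\bar x)$ be a feasible process satisfying H1)–H6), and let $g$ be bounded. Then there are functions $\phi(\cdot,\cdot,\alpha):[S,T]\times\mathbb R^n\to\mathbb R$, with a common Lipschitz constant, and a Radon probability measure $\Lambda$ on $\mathscr A$ such that:*

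*(i) The map $\alpha\mapsto\phi(t,z,\alpha)$ is continuous for each $(t,z)$.*

*(ii) $\operatorname{supp}\Lambda\subseteq\{\alpha: g(\bar x(T,\alpha),\alpha)=M\}$, and $\phi(S,x_0,\alpha)=g(\bar x(T,\alpha),\alpha)$ for $\Lambda$-almost every $\alpha$.*

*(iii) For each $(t,z)\in(S,T)\times\mathbb R^n$ and each family admissible at $(t,z)$,*
$$\int_{\mathscr A}\big(\xi_\alpha+h(t,z,\eta_\alpha,\alpha)\big)\,d\Lambda(\alpha)\ge0.\tag{3.1}$$

*(iv) $\varphi(S,x_0)=M$, and $\varphi(T,z)\le\max_{\alpha}g(z,\alpha)$ for all $z$.*

*Moreover, given $\tau\in(S,T)$, one can arrange that admissible families exist at all points with $S<t\le\tau$.*

In [1, Theorem 3.3], the space $\mathscr A$ is infinite and the process is a strong local minimizer. The functions there are required only on a tube $\{(t,z):|z-\bar x(t,\alpha)|\le\varepsilon\text{ for all }\alpha\}$, and (iii) only at interior points. That theorem therefore follows from Theorem 3.1 by restriction, for every $\varepsilon>0$.

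## 4. Proof of Theorem 3.1

By Lemma 2.1, choose $\alpha_0$ with $g(\bar x(T,\alpha_0),\alpha_0)=M$, and let $\Lambda$ be the unit mass at $\alpha_0$. Put

$$b=\inf g,\qquad R=\max_{\alpha\in\mathscr A}\rho(\alpha,\alpha_0),\qquad \chi(t)=\Big(\frac{(t-\tau)^+}{T-\tau}\Big)^2 .$$

Here $R>0$, because $\mathscr A$ has a second point. Define

$$\phi(t,z,\alpha)=M-\chi(t)\big(M-b+R-\rho(\alpha,\alpha_0)\big).\tag{4.1}$$

This function is continuous in $\alpha$, which is (i). In $(t,z)$ it is continuously differentiable, with Lipschitz constant $2(M-b+R)/(T-\tau)$. Maximizing over $\alpha$ gives

$$\varphi(t,z)=M-\chi(t)(M-b),\qquad \varphi(t,z)-\phi(t,z,\alpha)=\chi(t)\big(R-\rho(\alpha,\alpha_0)\big).\tag{4.2}$$

Since $\chi(S)=0$ and $\chi(T)=1$, we have $\phi(S,x_0,\alpha_0)=\varphi(S,x_0)=M$ and $\varphi(T,z)=b$. This proves (ii) and (iv). For (iii) there are two cases.

*Case $t\le\tau$.* Here $\chi(t)=\chi'(t)=0$, so every parameter is active and every gradient vanishes. Thus $\partial_{[\mathscr A]}\phi(t,z,\alpha)=\{(0,0)\}$ for all $\alpha$. Admissible families exist, and for each of them the integral in (3.1) equals $h(t,z,0,\alpha_0)=0$.

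*Case $t>\tau$.* Here $\chi(t)>0$, so we can choose $\sigma>0$ with $\chi(t)(R-\sigma)>\sigma$. By (4.2), $\partial_\sigma\phi(t,z,\alpha)=\varnothing$ whenever $\rho(\alpha,\alpha_0)<\sigma$. Hence $\partial_{[\mathscr A]}\phi(t,z,\alpha_0)=\varnothing$. Since $\Lambda(\{\alpha_0\})=1$, no family is admissible, and (iii) holds. ∎

**Remark 4.1.** Theorem 3.3 of [1] asserts (3.1) for every admissible family, whereas the argument in [1, Section 4] aims at producing one such family. The variant of (iii) in which *some* admissible family satisfies (3.1) at each point has an equally short proof.

Keep $\Lambda$ as above. Take a closed nowhere dense set $E\subset[S,T]$ of positive Lebesgue measure $|E|$, and put
$$\phi(t,z,\alpha)=M-(M-b)\,\frac{|E\cap[S,t]|}{|E|}.$$
This function is Lipschitz, conditions (i), (ii) and (iv) hold as before, and every parameter is active everywhere. The function is locally constant on a dense open set, so $(0,0)\in\partial^L\phi(t,z,\alpha)$ at every interior point. The zero family is therefore admissible, and it satisfies (3.1). Integrating the indicator of such a set is a familiar device in nonsmooth analysis; compare Rockafellar [11].

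## 5. Counterexamples, Sufficient Conditions and the Value Function

We use three standard facts about a locally Lipschitz function $\psi$ on an open subset of a Euclidean space; see [9, Chapter 2] and [10, Chapter 2].

- The Clarke subdifferential $\partial^C\psi(p)=\operatorname{co}\partial^L\psi(p)$ is the compact convex set with support function $\psi^\circ(p;v)=\limsup_{q\to p,\,s\downarrow0}(\psi(q+sv)-\psi(q))/s$.
- The set $\partial^C\psi(p)$ is also the convex hull of the limits of gradients at points of differentiability tending to $p$.
- (Lebourg's theorem.) If the segment $[p,q]$ lies in the domain, then $\psi(q)-\psi(p)=w\cdot(q-p)$ for some Clarke subgradient $w$ at a point of that segment.

### 5.1. The scope of condition (iii)

**Example 5.1.** Let $n=1$, $m=2$, $[S,T]=[0,1]$ and $x_0=0$. Let $\mathscr A$ be the unit circle in $\mathbb R^2$, and take
$$\Omega(t)=\mathbf B,\qquad f(t,x,u,\alpha)=\alpha\cdot u,\qquad g(x,\alpha)=\arctan x.$$
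Hypotheses H1)–H6) hold, $g$ is bounded, and $h(t,z,\eta,\alpha)=-|\eta|$. The cost of a control $u$ is $\arctan|\int_0^1u\,dt|$. So $\bar u\equiv0$ is a global minimizer, with $\bar x\equiv0$ and $M=0$. Its tubes are the rectangles $D=[0,1]\times[-\varepsilon,\varepsilon]$.

No locally Lipschitz function $\psi$ on $D$ satisfies

$$\psi(0,0)=0,\qquad\psi(1,z)\le\arctan z,\qquad \xi\ge|\eta|\ \text{ for all }(\xi,\eta)\in\partial^C\psi(p),\ p\in\operatorname{int}D.\tag{5.1}$$

Indeed, let $0<c<\min\{1,\varepsilon\}$. By Lebourg's theorem, $t\mapsto\psi(t,-ct)$ would be nondecreasing. This would give $0\le\psi(1,-c)\le-\arctan c<0$.

**Proposition 5.2.** *In Example 5.1, let locally Lipschitz functions $\phi(\cdot,\cdot,\alpha)$ on $D$ and a probability measure $\Lambda$ satisfy (i)–(iv) on $D$. Then there is an interior point of $D$ at which no family is admissible.*

*Proof.* Suppose that admissible families exist at every interior point. If $\partial_{[\mathscr A]}\phi(t,z,\alpha)\ne\varnothing$, there are $\alpha_j\to\alpha$ with $\phi(t,z,\alpha_j)\ge\varphi(t,z)-1/j$, so $\alpha$ is active by (i). The active set at each interior point is thus closed and of full measure, and so it contains $\operatorname{supp}\Lambda$.

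By (ii), choose $\alpha_*\in\operatorname{supp}\Lambda$ with $\phi(0,0,\alpha_*)=0$, and put $\psi=\phi(\cdot,\cdot,\alpha_*)$. For every $\alpha\in\operatorname{supp}\Lambda$ we have $\phi(\cdot,\cdot,\alpha)=\varphi=\psi$ on $\operatorname{int}D$. Hence each $(\xi,\eta)\in\partial^C\psi(t,z)$ defines a constant admissible family, and (iii) gives $\xi\ge|\eta|$. Together with (iv), this shows that $\psi$ satisfies (5.1), which is impossible. ∎

**Remark 5.3.** Allowing the measure to vary does not help when $\varphi$ is locally Lipschitz. Suppose that (iii) holds at each interior point with a probability measure carried by the parameters active at that point. If $\varphi$ is differentiable at $p$ and $\alpha$ is active there, then for every $v$,
$$\phi(\cdot,\alpha)^\circ(p;v)\ge\limsup_{s\downarrow0}\frac{\phi(p,\alpha)-\phi(p-sv,\alpha)}{s}\ge\nabla\varphi(p)\cdot v.$$
So the constant family $\nabla\varphi(p)$ is admissible, and $\varphi_t(p)\ge|\varphi_z(p)|$. By the gradient formula and (iv), $\varphi$ satisfies (5.1), a contradiction.

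The same contradiction arises if every $(\xi,\eta)\in\partial^L\varphi$ is required to be the average of a family satisfying (3.1). In that case $\xi-|\eta|\ge\int(\xi_\alpha-|\eta_\alpha|)\,d\Lambda\ge0$.

**Example 5.4.** A one-point space $\mathscr A$ lies outside the setting of [1, Theorem 3.3], and it must be excluded from Theorem 3.1. Keep $n$, $[S,T]$, $x_0$ and $g$ from Example 5.1. Take $\Omega(t)=[-1,1]$, with $f=u$ at $t=\frac12$ and $f=0$ at all other times. Then H1)–H6) hold and every process is optimal.

Suppose that $\psi$ satisfies (i)–(iv) on $D$. Condition (iii) gives $\xi\ge0$ for all Clarke subgradients, so $\psi$ is nondecreasing in $t$. Hence $\psi(\frac12,0)\ge0$ and $\psi(\frac12+s,-s)\le-\arctan s$ for small $s>0$, which gives $\psi^\circ\big((\frac12,0);(-1,1)\big)\ge1$. But at $t=\frac12$ condition (iii) reads $\xi\ge|\eta|$, which makes this quantity nonpositive.

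### 5.2. Sufficient conditions

In Example 5.1, let $\bar u$ be a constant unit vector $e$. This control is not a strong local minimizer, since $(1-s)e$ is cheaper for small $s>0$ and its arcs are within $s$ of those of $e$. Theorem 3.1 nevertheless provides $\phi$ and $\Lambda$ for it. Since $\Lambda$ is a point mass, (3.1) even holds with $\mathscr A$ replaced by any Borel subset. Thus the sufficiency assertion [1, Proposition 5.1] does not hold as stated.

The same example contradicts the interchange of infimum and maximum in [1, Proposition 5.2]. The minimax value is $0$, while each problem with a fixed parameter has value $-\pi/4$.

### 5.3. The value function

A condition that does detect optimality is obtained by taking the whole ensemble $x(t,\cdot)$ as the state, as is done for finite $\mathscr A$ in [1] and for averaged costs in [8]. The argument below is the classical penalized value function construction (compare [6] and [7, Chapter 12]), and we claim no novelty for the method.

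Let $X$ be the space of bounded maps $\zeta:\mathscr A\to\mathbb R^n$ with the supremum norm, and put
$$G(\zeta)=\sup_{\alpha}g(\zeta(\alpha),\alpha),\qquad N_r=\{(t,\zeta)\in[S,T]\times X:\|\zeta-\bar x(t,\cdot)\|\le r\}.$$
We read the cost of $(P)$ as $G(x(T,\cdot))$. An *ensemble arc* is a map from a subinterval of $[S,T]$ to $X$ whose components solve the state equations with one common feasible control.

**Proposition 5.5.** *Assume H1)–H5) and let $g$ be bounded. Then $(\bar u,\bar x)$ is a strong local minimizer if and only if there are $r>0$ and a Lipschitz function $\Phi:N_r\to\mathbb R$ such that:*

*(a) $\Phi(S,x_0)=M$, and $\Phi(T,\zeta)\le G(\zeta)$ whenever $(T,\zeta)\in N_r$;*

*(b) $\Phi$ is nondecreasing along every ensemble arc with graph in $N_r$.*

*Proof.* If $\Phi$ exists, every feasible process with graph in $N_r$ satisfies $M=\Phi(S,x_0)\le\Phi(T,x(T,\cdot))\le G(x(T,\cdot))$.

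Conversely, choose $r<\delta/2$ so that $(\bar u,\bar x)$ is optimal among the processes with graph in $N_{2r}$. In $f(t,x,u,\alpha)$, replace $x$ by its projection onto $\bar x(t,\alpha)+2r\mathbf B$. This leaves arcs in $N_{2r}$ unchanged and makes H2) global. Each initial point $(t,\zeta)$ and feasible control $u$ now determine a unique ensemble arc $x$ on $[t,T]$. With $b=\inf g$, define

$$\Phi(t,\zeta)=\inf_u\Big\{G(x(T,\cdot))+\frac{M-b}{r}\max_{t\le s\le T}\big(\|x(s,\cdot)-\bar x(s,\cdot)\|-r\big)^+\Big\}.$$

For $t\le t'$, the arcs issuing from $(t,\zeta)$ and $(t',\zeta')$ with the same control differ on $[t',T]$ by at most $e^{\|k_f\|_{L^1}}(\|\zeta-\zeta'\|+C(t'-t))$. Also, $s\mapsto\|x(s,\cdot)-\bar x(s,\cdot)\|$ is $2C$-Lipschitz. The expression in braces is therefore Lipschitz in $(t,\zeta)$, uniformly in $u$, and so is $\Phi$.

An initial piece of arc lying in $N_r$ adds no penalty, so concatenation of controls gives (b). Likewise $\Phi(T,\zeta)=G(\zeta)$ when $(T,\zeta)\in N_r$. Finally, consider arcs starting at $(S,x_0)$. One that stays in $N_{2r}$ has value at least $M$ by optimality. One that leaves $N_{2r}$ has value at least $b+(M-b)=M$. The control $\bar u$ has value $M$, so $\Phi(S,x_0)=M$. ∎

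**Remark 5.6.** If also $f$ is continuous and $\Omega$ is constant, this function satisfies a Hamilton–Jacobi inequality. Let $\zeta$ be continuous, let $(t,\zeta)$ be interior to $N_r$, fix $u\in\Omega$, and put $v(\alpha)=f(t,\zeta(\alpha),u,\alpha)$. The arc issuing from $(t',\zeta')$ with constant control $u$ reaches $\zeta'+sv+o(s)$ at time $t'+s$, as $(t',\zeta',s)\to(t,\zeta,0)$. By (b) and the Lipschitz property, $\Phi^\circ((t,\zeta);-(1,v))\le0$.

Now restrict $\Phi$ to continuous $\zeta$. Its Clarke subgradients are the linear functionals dominated by $\Phi^\circ((t,\zeta);\cdot)$. By the Riesz representation theorem each has the form $(\xi,\eta_\alpha\,d\Lambda(\alpha))$, with $\Lambda$ a probability measure. Every such subgradient thus satisfies

$$\xi+\inf_{u\in\Omega}\int_{\mathscr A}\eta_\alpha\cdot f(t,\zeta(\alpha),u,\alpha)\,d\Lambda(\alpha)\ge0.\tag{5.2}$$

When $\mathscr A$ is a single point, (5.2) is (3.1). So under these additional assumptions, (i)–(iv) hold on a tube around a strong local minimizer in that case too.

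## 6. Closing Remarks and Future Perspectives

The main theorem of [1] is true as stated, and formula (4.1) proves it. The same formula shows that, under H1)–H6) with bounded $g$ and at least two parameter values, its conditions do not distinguish minimizers from other feasible processes.

A comparison of (3.1) with (5.2) locates the difficulty. Minimizing under the integral lets each parameter choose its own control, whereas $(P)$ allows only one. It would be useful to know for which nonconvex problems the function $\Phi$ can be chosen as an average of functions of the individual states $\zeta(\alpha)$.
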